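# Which parameters have a decidable type?

Claude

*Autonomous unpublished manuscript*

**Abstract:** One can decide with finitely many mistakes whether the mean of a bounded distribution lies in a given countable set (Cover) or $F_\sigma$ set (Kulkarni and Zeitouni), if a null set of means outside it is exempted. We characterize the parameters for which theorems of this kind hold. The data are i.i.d., the parameter lies in $[0,1]$ and has an analytic graph, and either the rules have finite precision or every law has an $L^p$ density with $p>1$. We show that each closed set can be decided outside its own null set of values if and only if, after one null set is deleted, each single value can be verified in the limit. Equivalently, after such a deletion there are shrinking intervals that eventually contain the parameter. We also characterize the parameters satisfying Cover's theorem for every reference measure, and those satisfying the Kulkarni–Zeitouni theorem. The first property does not imply the second. For the mean in any convex family, however, with arbitrary measurable rules, a test of rationality already yields the full theorem.

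**Keywords:** Hypothesis testing, empirical measure, nuisance parameters, confidence intervals, analytic sets.

## 1. Introduction

Let $x_1,x_2,\ldots$ be i.i.d. with an unknown law $P$ from a family $\mathcal P$ of laws on a Polish space $S$, and let $\theta:\mathcal P\to[0,1]$ be a parameter. After each observation we must say whether $\theta(P)$ lies in a given set $A$. Write $\mathcal P_A=\theta^{-1}(A)$ and $\mathcal P_a=\theta^{-1}(a)$. Two subfamilies are *discernible* if some rule for choosing between them makes a.s. finitely many mistakes under every law in either one.

Fix a Borel probability measure $\nu$ on $[0,1]$. A *null set* is a Borel set of $\nu$-measure zero. We call $A$

- *decidable* if $\mathcal P_A$ and $\mathcal P_{A^c\setminus N}$ are discernible for some null set $N$;
- *almost decidable* if $\mathcal P_{A\setminus N}$ and $\mathcal P_{A^c\setminus N}$ are discernible for some null set $N$.

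The exceptional set consists of parameter values. At every other value the rule must succeed whatever the remaining features of the law may be. This is much more than Doob's (1949) theorem gives from a prior on $\mathcal P$.

For the mean of a law on $[0,1]$ and Lebesgue measure, Cover (1973) proved that countable sets are decidable. Kulkarni and Zeitouni (1991) extended this to sets satisfying a condition on their blowups. Every $F_\sigma$ set satisfies that condition, and every set satisfying it has an $F_\sigma$ superset of the same measure. Their theorem therefore says that all $F_\sigma$ sets are decidable. They close by considering exceptions on both sides.

Dembo and Peres (1994) then found a topological criterion for discerning a fixed pair of hypotheses. It has been developed by Genin and Kelly (2017), Ermakov (2017), Wu and Santhanam (2020) and Boeken et al. (2026). Kulkarni and Zeitouni (1995) treated sets of laws in place of sets of means. Recent work on the mean concerns computability (Leshem, 2026) and the form of the exceptional set (arXiv:2612.45222).

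We ask what property of the mean makes these theorems true. A consistent estimator is not enough, as the endpoint of the support will show. The answer uses two notions.

A family $H$ is *verifiable against* $H'$ if there is an alarm, depending at time $n$ on $x_1,\ldots,x_n$, which a.s. sounds finitely often under each law in $H$ and infinitely often under each law in $H'$. A value $a$ is *verifiable against* a set $E$ if $\mathcal P_a$ is verifiable against $\mathcal P_{E\setminus\{a\}}$. It is *verifiable* if this holds with $E=[0,1]$.

An *interval estimator* is a sequence of closed intervals $I_n(x_1,\ldots,x_n)$. It *covers* at $P$ if a.s. $\theta(P)\in I_n$ for all large $n$. It *shrinks* at $P$ if its length tends to zero a.s.

Sections 2–4 are subject to the following.

**Assumption.** The graph of $\theta$ is analytic for the weak topology, as it is when $\mathcal P$ and $\theta$ are Borel. Moreover, one of the following holds.

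(I) Procedures must have finite precision. That is, alarm regions and both decision regions are open in $S^n$, a failure to decide counts as a mistake, and interval endpoints are continuous.

(II) All Borel procedures are allowed, and there is a probability measure $\lambda$ such that each $P\in\mathcal P$ has a density in $L^p(\lambda)$ for some $p=p(P)>1$.

Case (I) follows Boeken et al. It needs no domination, and it allows every procedure when $S$ is discrete. Case (II) follows Dembo and Peres.

Section 2 proves the main theorem: outside a null set of values, deciding all sets, verifying single values and estimating by intervals are equivalent. Sections 3 and 4 characterize the parameters for which the theorems of Cover and of Kulkarni and Zeitouni hold. Section 3 also shows that Theorems 1 and 2 fail if $p=1$ is allowed in (II). Section 5 returns to the mean and drops the Assumption.

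The closest result without exceptional sets is the theorem of Jayne and Rogers (1982). It says that a function on an analytic space is continuous on each of countably many closed sets covering the space if and only if preimages of closed sets are $F_\sigma$. It does not apply here, because each of uncountably many closed sets brings its own exceptional set.

## 2. The decision rules and proof of the main theorem

Choose continuous $f_i:S\to[0,1]$ whose integrals determine weak convergence. Identify a law $P$ with the point $(\int f_i\,dP)_{i\ge1}$ of the compact space $M=[0,1]^{\mathbb N}$, with metric $\rho(z,z')=\sum_i2^{-i}|z_i-z_i'|$. Let $\mu_n$ be the empirical measure, let $\delta_n=n^{-1/4}$, and let $B_n(z)$ be the open ball of radius $\delta_n$ about $z$. Hoeffding's inequality and the Borel–Cantelli lemma give, for every $P$,

$$\rho(\mu_n,P)<\delta_n/2\quad\text{for all large }n,\ \text{a.s.}\tag{2.1}$$

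As in Kulkarni and Zeitouni (1991), our rules select the first set in a list whose blowup contains the current estimate. The work lies in finding the list.

**Theorem 1.** *Under the Assumption, the following are equivalent.*

(a) *Every closed set is almost decidable.*

(b) *Every Borel set is almost decidable.*

(c) *There is a null set $N$ such that every $a\notin N$ is verifiable against $N^c$.*

(d) *There are a null set $N$ and an interval estimator that covers and shrinks at every $P$ with $\theta(P)\notin N$.*

We first construct the rules. Lemma 1 is essentially due to Dembo and Peres, Genin and Kelly, and Boeken et al.

**Lemma 1.** *Let $H,H'\subset\mathcal P$.*

(a) *$H$ is verifiable against $H'$ if and only if some $F_\sigma$ subset of $M$ contains $H$ and misses $H'$.*

(b) *$H$ and $H'$ are discernible if and only if each is verifiable against the other. The rule can then be taken of the form $d_n(\mu_n)$, where for each $P\in H\cup H'$ and all large $n$, $d_n$ is correct throughout $B_n(P)$.*

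**Proof.** (a) Given an alarm, let $h_l(P)$ be the probability that it never sounds from time $l$ on. In case (I), $h_l$ is upper semicontinuous by the portmanteau theorem. The closures in $M$ of the sets $\{h_l\ge1/2\}$ then cover $H$ and miss $H'$.

In case (II), intersect these sets with the weakly closed sets $\{P:\|dP/d\lambda\|_{1+1/k}\le k\}$. On each of the latter, $P\mapsto P^m(E)$ is continuous for Borel $E$, by Hölder's inequality and approximation of $1_E$ in $L^{k+1}(\lambda^m)$ by bounded continuous functions. So $h_l$ is upper semicontinuous there, and the same argument applies.

Conversely, let $F_1\subset F_2\subset\cdots$ be closed. Sound the alarm at time $n$ if, for some $j\le n$,

$$\rho(\mu_n,F_j)>\delta_n\quad\text{and}\quad\rho(\mu_m,F_j)<2\delta_m\ \text{ for all }j\le m<n.$$

This is an open condition. Each $j$ with $P\notin F_j$ causes an alarm at some time $n\ge j$, and causes only finitely many. By (2.1), the indices with $P\in F_j$ together cause finitely many. Hence the alarm a.s. stops if $P\in\bigcup F_j$, and a.s. does not stop otherwise.

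(b) A discerning rule supplies both alarms. Conversely, list the closed pieces of the two $F_\sigma$ sets in one sequence. Let $d_n(z)$ choose the hypothesis belonging to the first piece that meets $B_n(z)$. For large $n$ and all $z\in B_n(P)$, this is the first piece containing $P$, so the choice is correct. Replacing the decision regions by their interiors preserves this property. □

Arbitrary sets $I_n(z)\subset[0,1]$, $z\in M$, can be turned into an interval estimator as follows. Replace empty sets by $[0,1]$. Take as lower endpoint the value at $\mu_n$ of the continuous function

$$z\mapsto\inf_{z'}\{\inf I_n(z')+2\rho(z,z')/\delta_n\},$$

and define the upper endpoint symmetrically. The interval at $z$ contains $I_n(z)$ and lies in the closed convex hull of the sets $I_n(z')$ with $\rho(z,z')<\delta_n/2$. By (2.1) it covers at $P$ if

$$\theta(P)\in I_n(z)\quad\text{for all }z\in B_n(P)\text{ and all large }n.\tag{2.2}$$

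It shrinks at $P$ if, in addition, $\operatorname{diam}I_n(z)\to0$ uniformly for $z\in B_n(P)$.

**Lemma 2.** *Let $\Gamma\subset M\times[0,1]$ be $\sigma$-compact. Some interval estimator covers and shrinks at every $P\in\mathcal P$ for which $\{a:(P,a)\in\Gamma\}=\{\theta(P)\}$.*

**Proof.** Write $\Gamma=\bigcup\Gamma_j$ with $\Gamma_j$ compact. Take the first $\Gamma_j$ that meets $B_n(z)\times[0,1]$, and let $I_n(z)$ be the set of second coordinates of the intersection. For large $n$ and $z\in B_n(P)$, the selected set is the first one containing $(P,\theta(P))$. This gives (2.2), and compactness of that set gives the uniform shrinking. □

We now introduce notation for finding $\Gamma$. Standard facts on analytic sets, including their measurability and the Jankov–von Neumann selection theorem, are in Kechris (1995). Since the graph of $\theta$ is analytic, there are a Polish space $W$ and a continuous surjection $\pi:W\to\mathcal P$ such that $t=\theta\circ\pi$ is continuous. Let $V_1,V_2,\ldots$ be a base of $W$.

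Let $H\subset\mathcal P$ be analytic. Call $Z\subset W$ *$H$-tame* if there are a null set $N$ and a $\sigma$-compact $\Gamma\subset M\times[0,1]$ such that

$$(\pi(w),t(w))\in\Gamma\quad\text{whenever }w\in Z\text{ and }t(w)\notin N,\tag{2.3}$$

$$\theta(P)=a\quad\text{whenever }(P,a)\in\Gamma\text{ and }P\in H.\tag{2.4}$$

Call $Z$ *almost tame* if this holds with $\mathcal P_{N^c}$ in place of $H$ in (2.4). Both properties pass to subsets and countable unions. In the next two lemmas $\nu$ may be any finite measure.

**Lemma 3.** *Suppose that $W$ is not $H$-tame, or that $H=\mathcal P$ and $W$ is not almost tame. There is a Borel set $G\subset W$ with $\nu(t(G))>0$ for which the sets*

$$D_i=t(G\cap V_i),\qquad C_i(a)=\overline{\pi(G\cap V_i\cap t^{-1}(a))}\subset M,$$

$$R_i=\{(a,\theta(P)):P\in H\cap C_i(a),\ \theta(P)\ne a\}$$

*have the following properties.*

(a) *$R_i$ is analytic. If $E\subset D_i$ is Borel and $\nu(E)>0$, then $R_i\cap(E\times[0,1])$ is nonempty. If $W$ is not almost tame, this intersection is not contained in $(N\times[0,1])\cup([0,1]\times N)$ for any null set $N$.*

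(b) *If $a\in D_i$ and $\mathcal P_a$ is verifiable against $H'$, there is a $j$ with $V_j\subset V_i$, $a\in D_j$ and $C_j(a)\cap H'=\emptyset$.*

**Proof.** Let "small" mean almost tame in the second case and $H$-tame otherwise; the last assertion of (a) concerns the second case. For each $i$ choose a Borel set $E_i$ of largest measure such that $V_i\cap t^{-1}(E_i)$ is small. The maximum is attained because countable unions of small sets are small. Put

$$G=W\setminus\bigcup_i\big(V_i\cap t^{-1}(E_i)\big).$$

Then $W\setminus G$ is small. If $t(G)$ had measure zero, $G$ would be small too. So $\nu(t(G))>0$.

(a) The set $G\cap V_i\cap t^{-1}(E)$ is not small. Otherwise $V_i\cap t^{-1}(E)$ would be small, and $E$, which is disjoint from $E_i$, could be added to $E_i$.

We have $z\in C_i(a)$ exactly when for every $k$ there is a $w\in G\cap V_i$ with $t(w)=a$ and $\rho(\pi(w),z)<1/k$. Hence $R_i$ is analytic. For open $O\subset M$, the set $\{a:C_i(a)\cap O\ne\emptyset\}=t(G\cap V_i\cap\pi^{-1}(O))$ is analytic. So $C_i$ is a $\nu$-measurable map from $D_i$ to the compact subsets of $M$ with the Hausdorff metric.

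Given a null set $N$, Lusin's theorem gives a set $E'\subset E\setminus N$, of full measure in $E$, which is a countable union of compact sets on each of which $C_i$ is continuous. The set

$$\Gamma=\{(z,a):a\in E',\ z\in C_i(a)\}$$

is $\sigma$-compact. If the relevant assertion of (a) failed, $\Gamma$ and the null set $N\cup(E\setminus E')$ would show that $G\cap V_i\cap t^{-1}(E)$ is small.

(b) The fiber $G\cap t^{-1}(a)$ is closed in $W$. By Lemma 1(a), $\mathcal P_a$ is covered by countably many closed sets missing $H'$. Apply Baire's theorem to their preimages in the nonempty Polish space $G\cap V_i\cap t^{-1}(a)$. □

The next lemma is an almost everywhere form of Saint Raymond's (1976) theorem on sets with $\sigma$-compact sections.

**Lemma 4.** *Either $W$ is $H$-tame, or there are a Borel set $D$ of positive measure and $\nu$-measurable functions $b_1,b_2,\ldots$ on $D$, with $b_i(a)\neq a$, such that for no $a\in D$ is $\mathcal P_a$ verifiable against $H\cap\bigcup_i\mathcal P_{b_i(a)}$.*

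**Proof.** Suppose that $W$ is not $H$-tame. By Lemma 3(a), the section of $R_i$ at $a$ is nonempty for almost every $a\in D_i$. Select $b_i(a)$ measurably from it, and elsewhere let $b_i(a)\ne a$ be any measurable choice. Lemma 3(b) gives the conclusion for almost every $a\in t(G)=\bigcup D_i$. □

**Lemma 5.** *A Borel set $A$ is almost decidable if and only if, for some null set $N$, every value in $A\setminus N$ is verifiable against $A^c\setminus N$ and every value in $A^c\setminus N$ is verifiable against $A\setminus N$.*

**Proof.** Necessity is clear. For sufficiency, apply Lemma 4 to the restriction of $\nu$ to $A$, with $H=\mathcal P_{A^c\setminus N}$. The second alternative is excluded, so $W$ is $H$-tame. Let $\Gamma$ and $N'$ witness this.

Choose a $\sigma$-compact $K\subset A\setminus(N\cup N')$ with $\nu(A\setminus K)=0$. The projection of $\Gamma\cap(M\times K)$ to $M$ is $\sigma$-compact, contains $\mathcal P_K$ and misses $H$. Symmetrically, there is a $K'\subset A^c\setminus N$, of full measure in $A^c$, such that $\mathcal P_{K'}$ is verifiable against $\mathcal P_{A\setminus N}$. By Lemma 1, $\mathcal P_K$ and $\mathcal P_{K'}$ are discernible. □

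Finally we need the following case of Kellerer's (1984) duality theorem for Suslin functions:

> If an analytic set $R\subset[0,1]^2$ has measure zero under every probability measure with both marginals $\nu$, then $R\subset(N\times[0,1])\cup([0,1]\times N)$ for some null set $N$.

**Proof of Theorem 1.** For (d)⇒(c), sound the alarm when $a\notin I_n$. Lemma 5 gives (c)⇒(b), and (b)⇒(a) is trivial. Assume (a). By Lemma 2 it suffices to show that $W$ is almost tame. Suppose that it is not, and take $G,D_i,C_i,R_i$ from Lemma 3.

*Step 1: transition kernels that avoid null sets.* Consider the finite measures carried by $R_i$ whose marginals are absolutely continuous with respect to $\nu$. By taking a countable weighted sum, choose one for which the set where the first marginal has positive density has largest $\nu$-measure.

That set is almost all of $D_i$. Otherwise, take a Borel set $E$ of positive measure in the remainder. By Lemma 3(a) and Kellerer's theorem, some measure with marginals $\nu$ charges $R_i\cap(E\times[0,1])$. Adding its restriction to that set contradicts maximality.

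Disintegrate the chosen measure over its first coordinate. We obtain a kernel $\kappa_i(a,\cdot)$, which we take to be zero for almost every $a\notin D_i$, with this property:

> For each null set $N$ and almost every $a\in D_i$, $\kappa_i(a,\cdot)$ is a probability measure carried by $\{b\notin N:(a,b)\in R_i\}$.

Put $\bar\kappa_i=\sum_{j:V_j\subset V_i}2^{-j}\kappa_j$. Since $R_j\subset R_i$ in this sum, $\bar\kappa_i(a,\cdot)$ is carried by the same set for almost every $a$.

*Step 2: the kernels have infinite support.* Let $N_0$ be the union of the exceptional sets of the closed intervals with rational endpoints. Let $a\in D_i\setminus N_0$, and let $J$ be such an interval containing $a$. Then $a$ is verifiable against $J^c\setminus N_0$. Lemma 3(b) gives $V_j\subset V_i$ with $a\in D_j$ and $C_j(a)\cap\mathcal P_{J^c\setminus N_0}=\emptyset$.

For $a$ outside one further null set, it follows that $\kappa_j(a,J\setminus\{a\})=1$. As $J$ can be arbitrarily short, $\bar\kappa_i(a,\cdot)$ has infinite support for almost every $a\in D_i$.

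*Step 3: a small open set charged by all the kernels.* Partition $[0,1]$ into $m$ equal intervals, and let $k_m(a)$ be the number of them charged by $\bar\kappa_i(a,\cdot)$. By Step 2, $k_m(a)\to\infty$ almost everywhere on $D_i$. Keep each interval independently with probability $\eta\in(0,1)$, and let $U$ be the union of those kept. The expectation of

$$\nu(U)+\nu\{a\in D_i:\bar\kappa_i(a,U)=0\}$$

is $\eta+\int_{D_i}(1-\eta)^{k_m}\,d\nu$. For large $m$, some outcome therefore makes this quantity less than $2\eta$.

Take the union of such sets over $\eta=\varepsilon2^{-i-l}$, $i,l\ge1$, with $\varepsilon$ small, and enlarge it slightly to an open set $U$. Then

$$\nu(U)<\nu(t(G)),\qquad\bar\kappa_i(a,U)>0\ \text{ for every }i\text{ and almost every }a\in D_i.\tag{2.5}$$

*Step 4: contradiction.* The closed set $U^c$ is almost decidable, with some exceptional set $N$. The set $t(G)\setminus(U\cup N)$ has positive measure, and each $a$ in it is verifiable against $U\setminus N$. By Lemma 3(b), there is then a $j$ with $a\in D_j$ such that no $b\in U\setminus N$ has $(a,b)\in R_j$. For almost every such $a$, Step 1 gives $\bar\kappa_j(a,U)=0$. This contradicts (2.5). □

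**Remarks.** (1) Let $P_{a,\xi}$ be jointly Borel, and weakly continuous in a nuisance parameter $\xi$ ranging over a $\sigma$-compact metric space. Suppose that the law determines $a\in[0,1]$. Each $\mathcal P_a$ is $\sigma$-compact, so every value is verifiable and (d) holds. No continuity in $a$ is needed, and the exceptional set does not depend on $\xi$.

(2) Let $\mathcal P$ consist of the laws on $[0,1]$ with bounded densities, let $\theta$ be the right endpoint of the support, and let $\nu$ be Lebesgue measure. The sample maximum is consistent, but (c) fails. Indeed, fix $a>0$ and a null set $N$. Among the densities on $[0,a]$ bounded by $2/a$, a weakly compact set, those with endpoint $a$ form a dense $G_\delta$. Those with endpoint in $(0,a)\setminus N$ are also dense. By Baire's theorem, $a$ is not verifiable against $N^c$. So some closed set of endpoints is not almost decidable by any Borel rule.

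## 3. Countable hypotheses

Cover's problem reduces to the verification of single values.

**Theorem 2.** *Under the Assumption, the following hold.*

(a) *A countable set $A$ is decidable if and only if, for some null set $N$, every value in $A$ is verifiable against $A^c\setminus N$ and every value in $A^c\setminus N$ is verifiable against $A$.*

(b) *Every countable set is decidable for every choice of $\nu$ if and only if every value is verifiable.*

**Proof.** (a) Add to $\nu$ an atom at each point of $A$, and normalize. Decidability of $A$ for $\nu$ is the same as almost decidability for the new measure. Apply Lemma 5.

(b) Sufficiency follows from (a). Suppose that $a$ is not verifiable, and let $\nu$ be the point mass at $a$. Then $W$ is not $\mathcal P$-tame, since otherwise the section of $\Gamma$ at $a$ would verify $a$. By Lemma 4, $a$ is not verifiable against the countable set $A=\{b_i(a):i\ge1\}$. As $a\notin A$ and no null set contains $a$, the set $A$ is not decidable. □

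**Remark.** The condition $p>1$ in (II) cannot be dropped. Let $K\subset[0,1]$ be compact, nowhere dense and of positive Lebesgue measure. Let $\mathcal P$ consist of the absolutely continuous laws on $\mathbb R$ for which exactly one $a\in[0,1]$ satisfies $P(K+a)=0$, and let $\theta(P)$ be that $a$. An example is $\lambda_a$, the standard normal law conditioned on the complement of $K+a$. Since $P(K+a)$ is continuous on $L^1\times[0,1]$, the family $\mathcal P$ is a $G_\delta$ in $L^1$ and $\theta$ is continuous on it.

Every value $a$ is verifiable: sound the alarm whenever an observation falls in $K+a$. We show that no Borel rule decides the rationals for Lebesgue measure.

Suppose that one does. Take a compact set $L\subset(0,1)$ of nonexceptional irrationals whose nonempty relatively open subsets all have positive measure. Baire's theorem on $\mathcal P_L$ gives an $l$ and an open $L^1$ ball about some $P_0\in\mathcal P_L$ such that, for $P\in\mathcal P_L$ in the ball,

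$$P^n(\text{the decision is "irrational"})\ge2/3\quad\text{for all }n\ge l.\tag{3.1}$$

By mixing in a vanishing amount of $\lambda_a$, (3.1) extends to every density $P$ in the ball with $P(K+a)=0$ for some $a\in L$.

Truncate $P_0$ to a law $P_1$ in the ball whose support misses $K+a$ for all $a$ in an open interval $J\subset(0,1)$ about $\theta(P_0)$. Fix a rational $b\in J$ and a small $\eta>0$. The law $Q=(1-\eta)P_1+\eta\lambda_b$ has $\theta(Q)=b$.

The sum of a set of positive measure and a dense set has full measure. Hence, for almost every $y$, the set $\{a\in L\cap J:y\notin K+a\}$ is open and dense in $L\cap J$. Draw $y_1,\ldots,y_m$ independently from $\lambda_b$. Almost surely they all avoid $K+a$ for some $a\in L\cap J$. So

$$P=(1-\eta)P_1+\frac\eta m\sum_{i=1}^m\operatorname{Unif}(y_i-r,y_i+r)$$

satisfies (3.1) for all small enough $r$. The average of $P^n$ over the $y_i$ tends to $Q^n$ in total variation as $r\to0$ and then $m\to\infty$. Thus $Q$ satisfies (3.1), although $\theta(Q)$ is rational. This contradiction shows that Theorem 2 fails here. So does (c)⇒(b) of Theorem 1, once atoms are added at the rationals.

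## 4. Uncountable hypotheses

We now require correctness at every value of an uncountable set.

**Theorem 3.** *Under the Assumption, the following hold.*

(a) *Every closed set is decidable if and only if some interval estimator covers at every $P\in\mathcal P$ and shrinks whenever $\theta(P)$ is outside a fixed null set.*

(b) *Every $F_\sigma$ set is decidable if and only if such an estimator exists and almost every value is verifiable.*

The tree in the proof is modeled on proofs of the Jayne–Rogers theorem (Solecki, 1998; Kačena et al., 2012), with sets of positive measure in place of single limit points.

**Proof.** (a) Given the estimator and a closed set $A$, decide $A$ if $\operatorname{dist}(I_n,A)<1/n$, and $A^c$ if $\operatorname{dist}(I_n,A)>1/n$.

Conversely, suppose that all closed sets are decidable. For $Z\subset W$, let $\Gamma(Z)$ be the closure of $\{(\pi(w),t(w)):w\in Z\}$ in $M\times[0,1]$. Define the analytic sets

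$$\operatorname{Acc}(Z)=\theta\big(\mathcal P\cap\overline{\pi(Z)}\big),$$

$$\operatorname{Err}(Z)=\{\theta(P):P\in\mathcal P,\ (P,c)\in\Gamma(Z)\text{ for some }c\ne\theta(P)\}.$$

Then $\operatorname{Err}(Z)\subset\operatorname{Acc}(Z)$. Call $Z$ *good* if $\nu(\operatorname{Err}(Z))=0$. Lemma 1 and Baire's theorem give:

> (∗) If $F\subset[0,1]$ is closed and $Y\subset t^{-1}(F)$ is a nonempty $G_\delta$, then some nonempty relatively open $O\subset Y$ has $\nu(\operatorname{Acc}(O)\setminus F)=0$.

We claim that $W$ is a countable union of good sets. Suppose not, and remove from $W$ every $V_i$ that is such a union. What remains is a nonempty closed set $G$ with no nonempty relatively open good subset. By (∗) with $F$ a point, each level set of $t$ is nowhere dense in $G$.

For finite sequences $s$ of positive integers, we construct nonempty relatively open sets $O_s\subset G$ and closed intervals $J_s$ with

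$$t(O_s)\subset J_s,\qquad\nu(\operatorname{Acc}(O_s)\setminus J_s)=0.\tag{4.1}$$

Begin with $G$ and $[0,1]$. Given $O_s$ and $J_s$, the set $\operatorname{Err}(O_s)\cap J_s$ has positive measure. For $b$ in it, select measurably a point $(P_b,c_b)\in\Gamma(O_s)$ with $\theta(P_b)=b\ne c_b$.

Let $T$ be the image under $t$ of a countable dense subset of $O_s$. On some set of positive measure, either $c_b\notin T$ or $c_b$ is constant. By Lusin's theorem and a further localization, that set contains a compact $E_s$ of positive measure on which $b\mapsto c_b$ is continuous and for which

$$K_s=\{c_b:b\in E_s\}$$

is disjoint from $E_s$. In either case $O_s\setminus t^{-1}(K_s)$ is open and dense in $O_s$.

Take a sequence of points $(P_b,c_b)$, $b\in E_s$, having every such point as a subsequential limit. Take positive $\eta_k\to0$ with $\eta_k<\operatorname{dist}(E_s,K_s)/2$. Choose $w_k\in O_s$ with $(\pi(w_k),t(w_k))$ within $\eta_k$ of the $k$th point in each coordinate. We can arrange that the values $t(w_k)$ are distinct, outside $K_s$, and interior to $J_s$.

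These values approach $K_s$. We can therefore surround them by disjoint closed intervals $J_{sk}\subset J_s$ which miss $E_s\cup K_s$ and accumulate only on $K_s$. Take a neighborhood of $w_k$ in $G$ with closure in $O_s$ and diameter less than $2^{-|s|}$ in a fixed complete metric. Make it so small that $t$ maps it into $J_{sk}$ and $\pi$ maps it within $\eta_k$ of $\pi(w_k)$. Inside it, (∗) gives an $O_{sk}$ satisfying (4.1). This completes the construction.

Put

$$Y=\bigcap_m\bigcup_{|s|=m}O_s,\qquad F=\overline{t(Y)}.$$

The set $Y$ is a $G_\delta$. The sets $Y\cap O_s$ are nonempty by completeness, and they form a base of $Y$. Since $Y$ meets every $O_{sk}$, we have $E_s\subset\operatorname{Acc}(Y\cap O_s)$.

On the other hand, induction on $|s|$ gives

$$F\cap J_s=\overline{t(Y\cap O_s)}\subset K_s\cup\bigcup_kJ_{sk}.$$

So $E_s\cap F=\emptyset$ for every $s$. This contradicts (∗) and proves the claim.

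Write $W=\bigcup Z_j$ with each $Z_j$ good. For $r\ge1$, let $I_{n,r}(z)$ be the union of

- the second coordinates of $(\Gamma(Z_1)\cup\cdots\cup\Gamma(Z_r))\cap(B_n(z)\times[0,1])$, and
- those intervals $[(k-1)/r,k/r]$ accepted at $z$ by their rules $d_n$ from Lemma 1(b).

Put $I_n(z)=\bigcap_rI_{n,r}(z)$. Let $P\in\pi(Z_j)$ and $z\in B_n(P)$. The first part of $I_{n,r}(z)$ contains $\theta(P)$ for all $r\ge j$. For large $n$, the second part contains it for each of the finitely many $r<j$. So (2.2) holds at every $P$.

Now let $\theta(P)$ lie outside all the sets $\operatorname{Err}(Z_j)$ and the exceptional sets of the intervals. Fix $r$. By compactness, the first part lies within $o(1)$ of $\theta(P)$, uniformly on $B_n(P)$. The second part eventually lies within $1/r$ of it. As $r$ is arbitrary, the estimator shrinks at $P$.

(b) Suppose that both conditions hold, and let $A$ be $F_\sigma$. By (a) and Lemma 1, applied to the closed pieces of $A$, the family $\mathcal P_A$ is verifiable against $\mathcal P_{A^c\setminus N}$ for some null set $N$. By Lemma 4, $W$ is $\mathcal P$-tame. As in Lemma 5, there is then a $\sigma$-compact $K\subset A^c\setminus N$, of full measure in $A^c$, with $\mathcal P_K$ verifiable against $\mathcal P_A$. So $A$ is decidable.

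Conversely, let all $F_\sigma$ sets be decidable. The estimator exists by (a). Let $N$ be as in Theorem 1(c). If $W$ is $\mathcal P$-tame, almost every value is verifiable and we are done. Otherwise take $D$ and $b_i$ from Lemma 4.

By inner regularity of the images of $\nu|_D$ under the $b_i$, there is a $\sigma$-compact $A\subset N$ such that $b_i(a)\in A\cup N^c$ for all $i$ and almost every $a\in D$. Since $A$ is decidable and null, almost every value is verifiable against $A$. It is also verifiable against $N^c$, and hence against $A\cup N^c$, by intersecting two $F_\sigma$ sets. This contradicts Lemma 4. □

**Remarks.** In (1) and (2) we toss two coins with unknown biases $x,y\in[0,1]$, and $\nu$ is Lebesgue measure.

(1) Cover's theorem can hold while the Cantor set is undecidable. Let $[u(x),v(x)]$ be the preimage of $x$ under the Cantor function, and put $\theta=(1-y)u(x)+yv(x)$. Each $\mathcal P_a$ is closed, so every countable set is decidable by Theorem 2. However, $\theta$ lies in the Cantor set whenever $x$ is not dyadic. An $F_\sigma$ set containing all these laws contains an open square, by Baire's theorem. On that square $\theta$ takes a whole interval of values outside the Cantor set.

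(2) All closed sets can be decidable while the rationals are not. Put $\theta=x$ if $y$ is irrational, and $\theta=\lfloor qx\rfloor/q$ if $y$ is rational with least denominator $q$. Let $\hat x_n,\hat y_n$ be the frequencies, and let $q_n$ be the least denominator of a rational within $\delta_n$ of $\hat y_n$. The interval $\hat x_n\pm(\delta_n+1/q_n)$ covers everywhere and shrinks whenever $\theta$ is irrational. But no irrational value is verifiable against the rationals, because the irrational $y$ do not form an $F_\sigma$ set.

(3) Suppose that $\mathcal P$ is $\sigma$-compact, as is the family of all laws on $[0,1]$, and that all $F_\sigma$ sets are decidable. Then $W$ is $\mathcal P$-tame, and in Lemma 2 we may take each $\Gamma_j$ to be a compact piece of the graph of $\theta$. Each piece has a modulus of continuity. Diagonalizing over these moduli gives constants $\varepsilon_n\to0$ and an estimator whose error is a.s. eventually at most $\varepsilon_n$, outside a null set of values. The proof of Kulkarni and Zeitouni rests on a deterministic rate of convergence, and in this sense such a rate is necessary.

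## 5. The mean in a convex family

For a mean, the distinctions of the last section disappear. Here $S$ is any measurable space, all measurable procedures are allowed, and null sets are Lebesgue null subsets of $\mathbb R$. The Assumption is not needed.

**Theorem 4.** *Let $\mathcal P$ be convex, and let $\theta:\mathcal P\to\mathbb R$ be affine and nonconstant. The following are equivalent.*

(a) *The set of rationals is decidable.*

(b) *Some null set meeting the interior of $\theta(\mathcal P)$ is decidable.*

(c) *Some interval estimator covers and shrinks at every $P\in\mathcal P$.*

(d) *Every $F_\sigma$ set is decidable.*

**Proof.** Clearly (d)⇒(a)⇒(b). For (c)⇒(d), list the closed pieces of $A$ together with compact sets that exhaust $A^c$ up to a null set. Decide according to the first set that $I_n$ meets.

Assume (b), for a set $A$ with exceptional set $N$. After a translation, $0\in A$ and there are $Q_-,Q_+\in\mathcal P$ with $\theta(Q_\pm)=\pm c$, where $c>0$. For an integer $k\ge1$, $|a|\le k$ and $0\le s\le c/(c+k)$, put

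$$Q_{P,a,s}=sP+\frac{1-s+sa/c}{2}\,Q_-+\frac{1-s-sa/c}{2}\,Q_+ .$$

This law is in $\mathcal P$, and

$$\theta(Q_{P,a,s})=s(\theta(P)-a).\tag{5.1}$$

Let $h_{l,m}(P,a,s)$ be the probability under this law that the rule decides $A$ at all times from $l$ to $m$. Expand the $m$-fold product and integrate out the observations drawn from $Q_\pm$. This shows that $h_{l,m}$ is a polynomial in $(a,s)$. Its coefficients are fixed linear combinations of finitely many expectations $\int\psi\,dP^m$, with $0\le\psi\le1$.

List all the functions $\psi$ that occur, inserting zeros so that $\psi_i$ depends on at most $i$ observations. Now represent $P$ by the point $(\int\psi_i\,dP^i)_i$ of $M$. Each $h_{l,m}$ extends continuously to $M$ in its first argument. Define $\mu_n\in M$ by averaging $\psi_i$ over $\lfloor n/i\rfloor$ disjoint blocks for $i\le n^{1/4}$, and setting the other coordinates to zero. Hoeffding's inequality again gives (2.1).

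For each $k$, each $l$, and each nondegenerate rational interval $\Lambda\subset[0,c/(c+k)]$, define the compact set

$$\Gamma_{k,l,\Lambda}=\{(z,a)\in M\times[-k,k]:h_{l,m}(z,a,s)\ge1/2\text{ for all }m\ge l,\ s\in\Lambda\}.$$

Suppose that it contains $(P,a)$ with $a\ne\theta(P)$. By (5.1), some $s\in\Lambda$ gives a value outside $A\cup N$. Under that law the rule decides $A$ forever after time $l$ with probability at least $1/2$, which is impossible.

Conversely, let $a=\theta(P)$ and $k\ge|a|$. All the values (5.1) are then zero. So the closed sets $\{s:h_{l,m}(P,a,s)\ge1/2\text{ for all }m\ge l\}$, $l\ge1$, cover $[0,c/(c+k)]$. By Baire's theorem one of them contains a rational interval, and $(P,a)$ lies in some $\Gamma_{k,l,\Lambda}$.

The union of these sets thus has section $\{\theta(P)\}$ at every $P$. The proof of Lemma 2 uses only this property and (2.1). Applying it after an increasing homeomorphism of $\mathbb R$ onto $(0,1)$ gives (c). □
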